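# Nesterov's accelerated gradient method is a time scaling of the steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex minimization in a Hilbert space, Attouch, Boţ and Nguyen derived fast inertial dynamics from the continuous steepest descent by time scaling and averaging. Their dynamics carry a Hessian driven damping with an unbounded coefficient. We prove that the Su–Boyd–Candès system, Nesterov's algorithm and FISTA are themselves time scalings of the steepest descent, up to an error that does not accumulate. For every convex function and every damping parameter $\alpha>3$, the continuous trajectory follows the rescaled steepest descent at all times, with relative error at most $4/(\alpha-3)$. The order $1/\alpha$ is optimal. The iterates satisfy a bound of the same order, plus a term of the size of one gradient step. It follows that, on a given function, the accelerated methods converge strongly if and only if the steepest descent does. For the continuous system this equivalence fails at $\alpha=3$. The estimates do not require minimizers, and they show that Nesterov's method selects the maximum margin direction in separable logistic regression.

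**Keywords:** Nesterov's method; FISTA; steepest descent; time scaling; averaging; almost-orbits; strong convergence.

**MSC 2020:** 37N40, 47J35, 65K10, 90C25.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We study the accelerated first-order methods for the problem $\min\{f(x):x\in\mathcal H\}$, under the assumption
$$
(\mathcal A)\qquad f:\mathcal H\to\mathbb R\text{ is convex and differentiable, and }\nabla f\text{ is Lipschitz on bounded sets.}
$$
The set $S$ of minimizers may be empty. The two basic dynamics for this problem are the steepest descent
$$
\dot z(t)+\nabla f(z(t))=0 \tag{SD}
$$
and the system of Su, Boyd and Candès [24]
$$
\ddot x(s)+\frac{\alpha}{s}\dot x(s)+\nabla f(x(s))=0. \tag{AVD}
$$
The second one models Nesterov's method [20]
$$
y_k=x_k+\frac{k}{k+\alpha}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-h\nabla f(y_k). \tag{1}
$$
When $S\neq\emptyset$ and $\alpha\ge3$, Lyapunov analysis gives the rates $\mathcal O(1/s^2)$ and $\mathcal O(1/k^2)$ for the values. Weak convergence to some minimizer was proved in [6, 13] for $\alpha>3$ and in [10, 16] for $\alpha=3$. These results do not describe the path that the method takes.

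Attouch, Boţ and Nguyen [5] explained acceleration as a change of clock. They run (SD) in a time proportional to $s^2$, average the trajectory, and arrive at
$$
\ddot x(s)+\frac\alpha s\dot x(s)+\nabla f\Big(x(s)+\frac{s}{\alpha-1}\dot x(s)\Big)=0. \tag{2}
$$
This system inherits its properties from (SD). However, it differs from (AVD) by a term with an unbounded coefficient, and its discretization in [5] uses proximal steps of $f$. We ask whether the same explanation is valid for (AVD) and for the explicit algorithm (1).

Several works suggest that it may be. Scieur, Roulet, Bach and d'Aspremont [22] view Nesterov's method as a multistep integrator of (SD), and recover its rate heuristically by assuming that the iterates stay near the flow. Adly and Attouch [1] identify (SD) as the singular limit of the rescaled system (AVD) on bounded time intervals as $\alpha\to+\infty$. Kovachki and Stuart [18] obtain a similar limit for fixed momentum and vanishing step size. An exact time change between two inertial systems, (AVD) and a heavy ball system, is given in [4].

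A comparison with (SD) for all times meets two obstacles. Gronwall's lemma produces constants that grow exponentially with time. Moreover, Nesterov's method can amplify perturbations exponentially, even on convex functions [3].

We prove that such a comparison holds. If $\alpha>3$, $x(0)=z(0)=x_0$ and $\dot x(0)=0$, then for every $s>0$
$$
\|x(s)-z(\tau(s))\|\le\frac{4}{\alpha-3}\min\big\{\|z(\tau(s))-x_0\|,\ \operatorname{dist}(x_0,S)\big\},\qquad \tau(s):=\frac{s^2}{2(\alpha+1)}. \tag{3}
$$
The constant does not depend on $f$, on the dimension or on the time. The proof applies the averaging idea of [5] to the tangent planes of $f$ along the trajectory.

Section 2 proves a finer form of (3). Section 3 treats (1) and FISTA for every step size $h\le 1/L$, where $L$ is the Lipschitz constant of $\nabla f$. Section 4 derives the consequences for a fixed $\alpha>3$ and examines the case $\alpha=3$.

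## 2. Time scaling and averaging of the tangent planes

For $\alpha>3$ we use throughout the notation
$$
a:=\alpha+1,\qquad \eta:=\frac2a<\frac12,\qquad c:=\frac{\eta}{1-\eta}=\frac{2}{\alpha-1}<1 .
$$

### 2.1. Classical facts on the steepest descent

Let $F:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $S=\operatorname{argmin}F$, and let $\partial^0F(x)$ be the subgradient of least norm. For $x_0\in\operatorname{dom}\partial F$, the inclusion $\dot z+\partial F(z)\ni0$, $z(0)=x_0$, which we also call (SD), has a unique Lipschitz solution $z(t)=\Phi_tx_0\in\operatorname{dom}\partial F$.

The maps $\Phi_t$ are nonexpansive. The function $t\mapsto\|\partial^0F(z(t))\|$ is nonincreasing and equals $\|\dot z(t)\|$ almost everywhere. The function $F\circ z$ is Lipschitz, with derivative $-\|\dot z\|^2$. For these facts see [11, Chapter III].

Our errors will be measured by
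$$
J(T):=\Big(2\int_0^Tt\,\|\dot z(t)\|^2dt\Big)^{1/2}\qquad\text{and}\qquad \kappa:=\|\partial^0F(x_0)\|.
$$
The following lemma is proved in the Appendix.

**Lemma 1.** *Let $T>0$ and $J=J(T)$. Then:*

(i) $J^2=2\int_0^T\big(F(z(t))-F(z(T))\big)dt$;

(ii) $J\le\|z(T)-x_0\|$ *and* $J\le\operatorname{dist}(x_0,S)$;

(iii) $T\|\partial^0F(z(T))\|\le J\le T\kappa$, *and* $F(z(T))-F(u)\le\frac JT\|u-z(T)\|$ *for all* $u\in\mathcal H$;

(iv) $F(x_0)-F(z(T))\le\kappa J$.

### 2.2. A comparison principle

We say that a Lipschitz curve $X:[0,T]\to\mathcal H$ is *supported* by a family $(\ell_t)$ of continuous affine functions if $\ell_t\le F$ and $X'(t)=-\nabla\ell_t$ for almost every $t$, and if $F(X(t))$ and $\ell_t(X(t))$ are integrable. Its *gap* is
$$
e(t):=F(X(t))-\ell_t(X(t))\ge0 .
$$
Thus $-X'(t)$ is an $e(t)$-subgradient of $F$ at $X(t)$.

Part (i) below is the a posteriori argument of Nochetto, Savaré and Verdi [21]. Part (ii) compares $X$ with a slowed down steepest descent.

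**Lemma 2.** *Let $X$ be supported by $(\ell_t)$, with $X(0)=x_0$. Set $D:=(2\int_0^Te)^{1/2}$ and $J=J(T)$. Then:*

(i) $\|X(t)-z(t)\|\le D$ *for all* $t\in[0,T]$;

(ii) $\int_0^T\big(\ell_t(X(t))-F(X(T))\big)dt\le\frac12J^2+2JD$.

*Proof.* For $0<\theta\le1$ set $z_\theta(t)=z(\theta t)$. The subgradient inequality at $z_\theta$ and the bound $\ell_t\le F$ give, almost everywhere,
$$
\begin{aligned}
\frac{d}{dt}\frac12\|X-z_\theta\|^2&\le \ell_t(z_\theta)-\ell_t(X)+\theta\big(F(X)-F(z_\theta)\big)\\
&\le(1-\theta)\big(F(z_\theta)-\ell_t(X)\big)+\theta e .
\end{aligned}\tag{4}
$$
The choice $\theta=1$ proves (i). For $\theta<1$, integration yields
$$
\int_0^T\ell_t(X)\,dt\le\int_0^TF(z_\theta)\,dt+\frac{\theta}{1-\theta}\frac{D^2}2 .
$$
By Lemma 1(i), Lemma 1(iii) and part (i),
$$
\int_0^TF(z_\theta)\,dt\le\frac{J^2}{2\theta}+TF(z(T))\le\frac{J^2}{2\theta}+JD+TF(X(T)).
$$
The left side of (ii) is therefore at most $\frac12J^2+JD+\frac{1-\theta}{2\theta}J^2+\frac{\theta}{2(1-\theta)}D^2$. The infimum over $\theta$ of the last two terms is $JD$. ∎

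### 2.3. The averaging process

Let $F=f$ satisfy $(\mathcal A)$, let $x$ solve (AVD), and define $X$ by $X(\tau(s))=x(s)$. The chain rule gives
$$
\eta t\,X''(t)+X'(t)+\nabla f(X(t))=0 . \tag{5}
$$
Let $t_0\ge0$ be the initial time. Denote by $A_t(u):=f(X(t))+\langle\nabla f(X(t)),u-X(t)\rangle$ the tangent plane at $X(t)$. For $t>t_0$ set
$$
\ell_t:=\Big(\frac{t_0}{t}\Big)^{1/\eta}A_{t_0}+\frac1\eta\int_{t_0}^t\Big(\frac{\sigma}{t}\Big)^{1/\eta}A_\sigma\,\frac{d\sigma}{\sigma}.
$$
This is an average with respect to a probability measure, so $\ell_t\le f$. Averaged minorants are classical in estimate sequences and in bundle methods [17]. Here the weights are chosen so that the slope of the average matches the velocity.

Indeed, $\eta t\,\partial_t\ell_t=A_t-\ell_t$, so $v(t):=\nabla\ell_t$ satisfies
$$
\eta t\,v'=\nabla f(X)-v . \tag{6}
$$
By (5), the residual $r:=X'+v$ solves $\eta t\,r'=-r$. Hence $r(t)=t^{-1/\eta}r_0$ for a constant vector $r_0$.

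Set $e:=f(X)-\ell_t(X)$ and $V:=\|v\|^2$. Since $A_t(X(t))=f(X(t))$, we have $e'=\langle\nabla f(X)-v,X'\rangle-e/(\eta t)$. Together with (6), this gives the identity on which our analysis rests:
$$
\eta t\,e'+e=-\frac{\eta^2t^2}{2}V'+\eta t\,\langle\nabla f(X)-v,r\rangle . \tag{7}
$$

### 2.4. Estimates that are uniform in time

The trajectory of (AVD) with $x(0)=x_0$ and $\dot x(0)=0$ is the solution of $\dot x(s)=-s^{-\alpha}\int_0^su^\alpha\nabla f(x(u))\,du$. It exists locally by the contraction principle. Estimate (ii) below, applied on the interval of existence, shows that it is global.

**Theorem 1.** *Let $f$ satisfy $(\mathcal A)$ and let $\alpha>3$. Let $x$ solve* (AVD) *with $x(0)=x_0$ and $\dot x(0)=0$, and let $z(t)=\Phi_tx_0$. For $s>0$ write $T=\tau(s)$ and $M=\frac{4}{\alpha-3}J(T)$. Then:*

(i) *(integral estimate of the gap) $X$ is supported by $(\ell_t)$, and $2\int_0^Te\le M^2$;*

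(ii) *(comparison of the trajectories)* $\|x(s)-z(\tau(s))\|\le M$;

(iii) *(comparison of the values)*
$$
|f(x(s))-f(z(\tau(s)))|\le16\Big(\frac{\alpha+1}{\alpha-3}\Big)^2\frac{J(T)^2}{s^2}.
$$

By Lemma 1(ii), statement (ii) implies (3).

*Proof.* Here $t_0=0$. As $t\to0$, $v$ is bounded and $X'=\frac as\dot x=o(t^{-1/2})$. This forces $r_0=0$. Thus $X'=-v$, and $X$ is supported by $(\ell_t)$.

Set $W=\int_0^TtV\,dt$, and let $D$ and $J$ be as in Lemma 2. Integrating (7) by parts, we get
$$
(1-\eta)\frac{D^2}2+\eta Te(T)+\frac{\eta^2T^2}{2}V(T)=\eta^2W. \tag{8}
$$
By (6), $\frac d{dt}f(X)=-V-\frac{\eta t}2V'$. Multiplying by $-t$ and integrating, we get
$$
(1-\eta)W+\frac{\eta T^2}{2}V(T)=\int_0^T\big(f(X(t))-f(X(T))\big)dt. \tag{9}
$$
Since $f(X)=\ell_t(X)+e$, Lemma 2(ii) gives
$$
(1-\eta)W\le\tfrac12D^2+\tfrac12J^2+2JD\le\tfrac12(D+2J)^2. \tag{10}
$$
From (8) and (10) we obtain $D\le c(D+2J)$. Since $c<1$, it follows that $D\le\frac{2c}{1-c}J=M$. This proves (i), and (ii) follows from Lemma 2(i).

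For (iii), note that $M+2J=M/c$, so (10) gives $\eta^2W\le M^2/2$. Using $\ell_T\le f$, then (ii) and (8), we find
$$
f(X(T))-f(z(T))\le e(T)+\|v(T)\|M\le e(T)+\frac{\eta T}{2}V(T)+\frac{M^2}{2\eta T}\le\frac{M^2}{\eta T}.
$$
By Lemma 1(iii), the opposite difference is at most $JM/T\le M^2/(\eta T)$. Finally, $\eta T=s^2/a^2$. ∎

**Remark 1.** No choice of the time scale can improve the order $1/\alpha$. Take $f(u_1,u_2)=\frac12u_1^2+u_2^2$ and $x_0=(1,1)$. The trajectory of (SD) lies on the parabola $u_2=u_1^2$. By (5), $X(t)=(\phi(t),\phi(2t))$, where
$$
\phi(t)=\sum_{j\ge0}\frac{(-t)^j}{j!}\prod_{i<j}\frac1{1+i\eta}=\Big(1-\frac{\eta t^2}{2}\Big)\exp(-t)+\mathcal O(\eta^2)
$$
on bounded intervals. Hence $\phi(2)-\phi(1)^2=-\eta\exp(-2)+\mathcal O(\eta^2)$. So the distance from $X(1)$ to the whole parabola is of order $1/\alpha$.

**Remark 2.** Suppose that $R:=\operatorname{dist}(x_0,S)<+\infty$. The trajectory of (2) constructed in [5], started at $s=0$, is
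$$
\bar x(s)=\frac{\alpha-1}{s^{\alpha-1}}\int_0^su^{\alpha-2}\,z\Big(\frac{u^2}{2(\alpha-1)}\Big)du .
$$
Lemma 1 gives $\|\dot z(t)\|\le R/t$, so $\|z(t)-z(t')\|\le R|\log(t/t')|$. Hence $\|\bar x(s)-z(\tau(s))\|\le\frac{2R}{\alpha-1}+R\log\frac{\alpha+1}{\alpha-1}$, and therefore
$$
\sup_{s>0}\|x(s)-\bar x(s)\|\le\frac{8R}{\alpha-3}.
$$
The unbounded Hessian damping in (2) thus moves the trajectory by only $\mathcal O(R/\alpha)$.

## 3. Nonsmooth case: Nesterov's algorithm and FISTA

We now consider $F=f+g$ under the assumption
$$
(\mathcal B)\quad\begin{cases}f\text{ is convex with an }L\text{-Lipschitz gradient, and }0<h\le1/L;\\ g\text{ is proper, convex and lower semicontinuous.}\end{cases}
$$
Starting from $x_{-1}=x_0\in\operatorname{dom}\partial F$, the algorithm FISTA [9, 13] reads, for $k\geq 0$,
$$
y_k=x_k+\frac k{k+\alpha}(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{hg}\big(y_k-h\nabla f(y_k)\big). \tag{11}
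$$
For $g=0$ it is (1). The discrete time scale is
$$
t_k:=\frac{hk(k+2\alpha+1)}{2(\alpha+1)}.
$$
Let $X$ be the piecewise affine curve with $X(t_k)=x_k$. Because of the instability recalled in the Introduction, we do not compare (11) with (AVD). We repeat the averaging argument directly on the iterates.

**Theorem 2.** *Assume $(\mathcal B)$ and $\alpha>3$. Let $(x_k)$ be generated by* (11), *let $z(t)=\Phi_tx_0$, and set*
$$
M_k:=\frac{7}{\alpha-3}\Big(2J(t_k)+(\alpha-1)\,h\,\|\partial^0F(x_0)\|\Big).
$$
*Then $X$ is supported by a family of affine minorants of $F$, with gap $e$, and for every $k\ge1$:*

(i) *(integral estimate of the gap)* $2\int_0^{t_k}e\le M_k^2$;

(ii) *(comparison of the trajectories) $\|X(t)-z(t)\|\le M_k$ for $t\le t_k$; in particular $\|x_k-z(t_k)\|\le M_k$;*

(iii) *(comparison of the values)* $|F(x_k)-F(z(t_k))|\le(\alpha+1)M_k^2/t_k$.

*Proof.* Replacing $F$ by $hF$ and $t$ by $t/h$ changes neither $J(t_k)$ nor the integral of the gap. So we assume $h=1$. Write $y^+=\operatorname{prox}_g(y-\nabla f(y))$ and $G(y)=y-y^+$. The properties of these maps that we need are collected in Lemma 3 of the Appendix.

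*Step 1: averaging.* Let $\delta_k=1+k/a$ for $k\ge-1$, so that $t_{k+1}-t_k=\delta_k$ for $k\geq0$. Set
$$
v_{-1}=\partial^0F(x_0),\qquad v_k=\frac{x_k-x_{k+1}}{\delta_k}\quad(k\ge0),
$$
$$
V_k=\|v_k\|^2,\qquad F_k=F(x_k),\qquad G_k=G(y_k),\qquad P_k=\|G(x_k)\|^2 .
$$
Lemma 3(ii) gives $P_0\le V_{-1}=\kappa^2$. Since $\frac{k}{k+\alpha}\delta_{k-1}=\delta_k-1$, we have for $k\ge0$
$$
y_k=x_k-(\delta_k-1)v_{k-1},\qquad G_k=\delta_kv_k-(\delta_k-1)v_{k-1}. \tag{12}
$$
By Lemma 3(iii), the function
$$
A_k(u):=F_{k+1}-d_k+\langle G_k,u-x_{k+1}\rangle,\qquad d_k:=\tfrac12\big(\|G_k\|^2-P_{k+1}\big),
$$
is a minorant of $F$. Define
$$
\ell_{-1}(u)=F_0+\langle v_{-1},u-x_0\rangle,\qquad \delta_k\ell_k=(\delta_k-1)\ell_{k-1}+A_k\quad(k\ge0).
$$
Then $\ell_k\le F$, and $\nabla\ell_k=v_k$ by (12). So $X$ is supported by $\ell_k$ on $]t_k,t_{k+1}[$. Put $b_k:=F_{k+1}-\ell_k(x_{k+1})\ge0$. Then $b_{-1}=0$ and
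$$
\ell_{k-1}(x_{k+1})=F_k-b_{k-1}-\delta_k\langle v_{k-1},v_k\rangle. \tag{13}
$$

*Step 2: two recursions.* The inequality $A_k(x_k)\le F_k$ reads
$$
F_{k+1}-F_k\le d_k-\delta_k\langle G_k,v_k\rangle. \tag{14}
$$
Completing the square and using (12), we obtain the energy inequality
$$
\tfrac12\delta_k^2V_k-\tfrac12(\delta_k-1)^2V_{k-1}+\tfrac12P_{k+1}\le F_k-F_{k+1}. \tag{15}
$$

Next, the definition of $\ell_k$ gives $\delta_kb_k=(\delta_k-1)\big(F_{k+1}-\ell_{k-1}(x_{k+1})\big)+d_k$. We insert (13), (14) and the relation $G_k-v_{k-1}=\delta_k(v_k-v_{k-1})$, and get
$$
\delta_kb_k\le(\delta_k-1)b_{k-1}+\delta_kd_k-\tfrac12\delta_k^2(\delta_k-1)\big(V_k-V_{k-1}+\|v_k-v_{k-1}\|^2\big). \tag{16}
$$

To bound $d_k$, apply Lemma 3(i) to $y_k$ and $x_k$. This gives $\|\delta_kv_k-G(x_k)\|\le(\delta_k-1)\|v_{k-1}\|$, and hence
$$
\|v_k\|\le\frac{\delta_k-1}{\delta_k}\|v_{k-1}\|+\frac1{\delta_k}\|G(x_k)\|.
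$$
By convexity of the square, $\delta_kV_k\le(\delta_k-1)V_{k-1}+P_k$. Expanding (12), we deduce
$$
\|G_k\|^2=\delta_kV_k-(\delta_k-1)V_{k-1}+\delta_k(\delta_k-1)\|v_k-v_{k-1}\|^2\le P_k+\delta_k(\delta_k-1)\|v_k-v_{k-1}\|^2 .
$$
When this bound is used in (16), the terms $\|v_k-v_{k-1}\|^2$ cancel. What remains is the discrete form of (7):
$$
\delta_kb_k-(\delta_k-1)b_{k-1}\le\tfrac12\delta_k(P_k-P_{k+1})+\tfrac12\delta_k^2(\delta_k-1)(V_{k-1}-V_k). \tag{17}
$$

*Step 3: summation.* Fix $n\ge0$ and $T=t_{n+1}$, and let $D$ and $J$ be as in Lemma 2. All sums run over $0\le k\le n$. We use the weights
$$
\omega_k=\delta_{k-1}\delta_k,\qquad\rho_k=\delta_{k-1}\delta_k^2(\delta_k-1),\qquad Q_k=\frac{(k+a)^2\big(4(k+a)-3\alpha\big)}{a^4}.
$$
They satisfy $0<\omega_0\le1$, $\omega_{k+1}-\omega_k=\eta\delta_k$, $\rho_0=0$, and the inequalities of Lemma 4 in the Appendix. Define
$$
B=\sum\delta_kb_k,\qquad E=\sum\delta_k(F_{k+1}-F_{n+1}),
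$$
$$
U=\frac12\sum Q_kV_k+\frac1a\sum\delta_kP_{k+1},\qquad \Lambda=(1+c)\Big(\frac{\kappa^2}2+U\Big).
$$
Multiply (17) by $\delta_{k-1}$ and sum by parts. Lemma 4(i) gives
$$
(1-\eta)B+\delta_n(\delta_{n+1}-1)b_n+\tfrac12\rho_{n+1}V_n\le\tfrac12\kappa^2+U. \tag{18}
$$
Since $(1-\eta)(1+c)=1$, this implies $B\le\Lambda$.

Multiply (15) by $\omega_k$ and sum by parts. Lemma 4(ii) gives
$$
U\le c\,\big(\omega_0(F_0-F_{n+1})+\eta E\big). \tag{19}
$$
By Lemma 1(iii), Lemma 1(iv) and Lemma 2(i), we have $F_0-F_{n+1}\le\kappa(J+D)$. On $[t_k,t_{k+1}]$ the function $\ell_k(X(t))$ is nonincreasing, with final value $F_{k+1}-b_k$. So Lemma 2(ii) gives $E\le B+\frac12J^2+2JD$.

We insert these bounds in (19), and use $1+c\le2$ and $(1+c)\eta=c$. With $w:=\kappa+cJ$, this yields
$$
\Lambda\le\kappa^2+2c\kappa(J+D)+c^2\big(\Lambda+\tfrac12J^2+2JD\big)\le w^2+2cwD+c^2\Lambda. \tag{20}
$$

*Step 4: the gap.* On $[t_k,t_{k+1}]$ the function $F(X(t))-\ell_k(X(t))$ is convex. Its value at $t_{k+1}$ is $b_k$. By (13) and $F_{k+1}\ge\ell_{k-1}(x_{k+1})$, its value at $t_k$ satisfies
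$$
F_k-F_{k+1}+b_k-\delta_kV_k\le b_k+b_{k-1}+\delta_k\langle v_{k-1}-v_k,v_k\rangle\le b_k+b_{k-1}+\tfrac12\delta_k(V_{k-1}-V_k).
$$
We bound the integral by the trapezoidal rule and sum by parts. Since $a>4$, we have $\delta_{k+1}\le\frac54\delta_k$ and $\delta_{k+1}^2-\delta_k^2\le\frac{9}{4a}\delta_k$. Lemma 4(iii) gives $\frac1a\sum\delta_kV_k\le2U$. Therefore
$$
\frac{D^2}{2}\le\frac{13}8B+\frac{\kappa^2}4+\frac{9}{16a}\sum\delta_kV_k\le\frac{13}8B+\frac98\Big(\frac{\kappa^2}{2}+U\Big)\le\frac{11}4\Lambda .
$$
Thus $D\le\frac52\sqrt\Lambda$, and (20) gives $\Lambda\le\big(\frac52w+c\sqrt\Lambda\big)^2$. Consequently
$$
\sqrt\Lambda\le\frac{5w}{2(1-c)},\qquad D\le\frac{25\,w}{4(1-c)}\le\frac{7w}{1-c}=M_{n+1}.
$$
This proves (i), and (ii) follows from Lemma 2(i).

*Step 5: the values.* Write $M=M_{n+1}$, so that $\Lambda\le M^2/2$. Since $T\le(n+1)\delta_n$, we have $\delta_n(\delta_{n+1}-1)\ge T/a$ and $\rho_{n+1}\ge T^2/a^2$. Using $\ell_n\le F$ and (18), we get
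$$
F_{n+1}-F(z(T))\le b_n+\|v_n\|M\le b_n+\frac{T}{2a}V_n+\frac{aM^2}{2T}\le\frac{aM^2}{T}.
$$
By Lemma 1(iii), the opposite difference is at most $JM/T\le aM^2/T$. ∎

**Remark 3.** A term of order $h\kappa$ is unavoidable. For $f(u)=u^2/(2h)$ and $g=0$, we have $x_1=0$ and $|z(t_1)|=h\kappa\exp(-1)$, whatever $\alpha$ is.

**Remark 4.** Let $S\ne\emptyset$ and $h=1$. The proof shows that
$$
x_{k+1}-x_k+\delta_k\,\partial_{b_k}F(x_{k+1})\ni0,\qquad\sum_{k\ge0}\delta_kb_k<+\infty,
$$
where $\partial_b$ is the $b$-subdifferential. So FISTA is an inexact proximal algorithm with linearly growing steps and summable errors. The discrete scheme of [5] is built on exact proximal steps with this growth.

**Remark 5.** Since $\Phi_t$ is nonexpansive, two runs of (11) satisfy $\|x_k-\tilde x_k\|\le\|x_0-\tilde x_0\|+M_k+\tilde M_k$ for all $k$. An exponential instability of the kind found in [3] therefore saturates at the level $M_k+\tilde M_k$.

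## 4. Applications to the asymptotic behavior

### 4.1. Strong convergence

When $S\neq\emptyset$, Theorems 1 and 2 locate the minimizer that the method selects. For instance, the weak limits satisfy
$$
\|x(\infty)-z(\infty)\|\le\frac4{\alpha-3}\operatorname{dist}(x_0,S).
$$

We now fix $\alpha>3$. We show that the accelerated trajectories are almost-orbits of (SD) in the sense of Miyadera and Kobayasi [19]. Using such a property to transfer convergence is classical for first-order evolutions, see Güler [15] and Álvarez and Peypouquet [2].

**Theorem 3.** *Let $\alpha>3$ and $S\ne\emptyset$.*

(i) *(almost-orbit property) Under $(\mathcal A)$, every solution of* (AVD) *on $[s_0,+\infty[$, with $s_0>0$ and arbitrary Cauchy data, satisfies*
$$
\lim_{\sigma\to+\infty}\ \sup_{s\ge\sigma}\|x(s)-\Phi_{\tau(s)-\tau(\sigma)}x(\sigma)\|=0 .
$$
*Under $(\mathcal B)$, every sequence generated by* (11) *satisfies*
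$$
\lim_{j\to+\infty}\ \sup_{k\ge j}\|x_k-\Phi_{t_k-t_j}x_j\|=0.
$$

(ii) *(equivalence for the dynamic) Under $(\mathcal A)$, all trajectories of* (AVD) *converge strongly if and only if all trajectories of* (SD) *do.*

(iii) *(equivalence for the algorithm) Under $(\mathcal B)$, all sequences generated by* (11) *converge strongly if and only if all trajectories of* (SD) *do.*

*Proof.* (i) For the algorithm, Theorem 2(i) and Lemma 1(ii) give $\int_0^\infty e<+\infty$. Lemma 2(i), applied from the time $t_j$, bounds the supremum by $(2\int_{t_j}^\infty e)^{1/2}$, which tends to zero.

For the dynamic we use Subsection 2.3 with $t_0=\tau(s_0)$. It is proved in [6] that, for $\alpha>3$ and $S\ne\emptyset$, the trajectory is bounded and $\int_{s_0}^\infty s\|\dot x\|^2ds<+\infty$. Hence $\nabla f(X)$ and $v$ are bounded, and $\int_{t_0}^\infty t\|X'\|^2dt<+\infty$.

Since $1/\eta>2$, the functions $t\|r\|$ and $t\|r\|^2$ are integrable, and so is $tV$. Integrating (7) by parts, as in (8), we obtain $\int_{t_0}^\infty e<+\infty$.

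Fix $t_*\ge t_0$ and let $\tilde z(t)=\Phi_{t-t_*}X(t_*)$. As in (4), we have $\frac d{dt}\frac12\|X-\tilde z\|^2\le e+\|r\|\,\|X-\tilde z\|$. The Gronwall lemma [11, Lemme A.5] yields
$$
\sup_{t\ge t_*}\|X(t)-\tilde z(t)\|\le\Big(2\int_{t_*}^\infty e\Big)^{1/2}+\int_{t_*}^\infty\|r\| .
$$
The right side tends to zero as $t_*\to+\infty$.

(ii) and (iii). Suppose that all trajectories of (SD) converge strongly. By (i), for each $\varepsilon>0$ a tail of the accelerated trajectory, or sequence, stays within $\varepsilon$ of a strongly convergent one. It therefore satisfies the Cauchy criterion.

Conversely, suppose that the accelerated method always converges strongly, and let $z$ solve (SD). Start the accelerated method at rest from the point $z(\sigma)$. For this initial point,
$$
\sup_{T>0}J(T)^2\le2\int_\sigma^\infty t\|\dot z(t)\|^2dt,\qquad\kappa=\|\partial^0F(z(\sigma))\|.
$$
By Lemma 1(ii) and (iii), both quantities tend to zero as $\sigma\to+\infty$. So Theorem 1(ii), respectively Theorem 2(ii), makes $\sup_{t\ge0}\|X(t)-z(\sigma+t)\|$ arbitrarily small. Each such curve $X$ converges strongly. Hence $z$ satisfies the Cauchy criterion. ∎

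**Remark 6.** Strong convergence of (11) from all initial points is thus a property of $F$ alone. It does not depend on $\alpha>3$, on $h\le1/L$, or on the splitting $F=f+g$. Every sufficient condition for (SD) transfers, for example Bruck's theorem [12] that (SD) converges strongly when $F$ is even.

Every counterexample transfers too, in particular that of Baillon [8]. The existence of an example where FISTA converges only weakly is already known from a direct construction [14]. Theorem 3 shows that, for $\alpha>3$, the functions on which this happens are exactly those on which it happens for (SD).

### 4.2. The critical case $\alpha=3$

The next result shows that $\alpha>3$ cannot be weakened to $\alpha\ge3$ in Theorem 3(ii). As in [14], the construction follows a curve that tends to zero weakly but not strongly.

**Theorem 4.** *On $\mathcal H=L^2(\mathbb R)\times\mathbb R$ there is an even convex function $f$ with Lipschitz gradient such that:*

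(i) *every trajectory of* (SD) *converges strongly;*

(ii) *some solution of* (AVD) *with $\alpha=3$ on $[1,+\infty[$ does not converge strongly.*

*In particular, this solution is not an almost-orbit of* (SD) *in any time scale.*

*Proof.* For $\nu>0$ let
$$
\psi(r)=(1-2r-\nu^2r^2)\exp\big(2r-\tfrac12\nu^2r^2\big).
$$
The inequality $1-y\le\exp(-y)$ gives $\psi\le1$. As $\nu\to+\infty$, the function $y\mapsto\psi(y/\nu)$ converges uniformly to $(1-y^2)\exp(-y^2/2)$. The minimum of this limit is $-2\exp(-3/2)>-1$. We may therefore fix $\nu$ so that $|\psi|\le1$.

Let $\Gamma(\lambda)\in L^2(\mathbb R)$ be the function $u\mapsto\exp(-\nu^2(u-\lambda)^2)$, normalized to have norm one. The curve $\Gamma$ is smooth, each of its derivatives has constant norm, and
$$
\langle\Gamma(\lambda),\Gamma(\mu)\rangle=\exp\big(-\tfrac12\nu^2(\lambda-\mu)^2\big). \tag{21}
$$
For $s\ge1$ define
$$
x(s)=\Big(\Gamma(\log s),\frac1s\Big),\qquad\varphi(s)=\frac{\nu^2}{s^2}+\frac1{4s^4},
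$$
$$
\xi(s)=-\ddot x(s)-\frac3s\dot x(s)=\Big(-\frac{(\Gamma''+2\Gamma')(\log s)}{s^2},\ \frac1{s^3}\Big).
$$
Let $s,\sigma\ge1$ and $\epsilon=\pm1$, and write $p=1/s$, $q=1/\sigma$, $r=\log(s/\sigma)$. Differentiating (21) gives $\langle\xi(\sigma),x(s)\rangle=\nu^2p^2\psi(r)+pq^3$. Therefore
$$
\begin{aligned}
\varphi(s)-\varphi(\sigma)-\langle\xi(\sigma),\epsilon x(s)-x(\sigma)\rangle&=\nu^2p^2\big(1-\epsilon\psi(r)\big)+\tfrac14\big(p^4+3q^4-4\epsilon pq^3\big)\\
&\ge\tfrac18(p^2-\epsilon q^2)^2 .
\end{aligned}
$$
For $\epsilon=1$ we used $p^4+3q^4-4pq^3=(p^2-q^2)^2+2q^2(p-q)^2$. For $\epsilon=-1$ we used $p^4+q^4\ge\frac12(p^2+q^2)^2$.

There is a constant $C$ such that $\|\xi(s)\|\le Cs^{-2}$ and $\|\dot\xi(s)\|\le2Cs^{-3}$. It follows that $\|\epsilon\xi(s)-\xi(\sigma)\|\le C|p^2-\epsilon q^2|$.

Assign the value $\varphi(s)$ and the gradient $\pm\xi(s)$ to the point $\pm x(s)$. We have shown that any two of these triples $(u_i,f_i,g_i)$ of point, value and gradient satisfy
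$$
f_1-f_2-\langle g_2,u_1-u_2\rangle\ge\frac1{2L}\|g_1-g_2\|^2,\qquad L=4C^2 .
$$
By the theorem of Azagra and Mudarra [7], data satisfying this inequality on an arbitrary subset of a Hilbert space extend to a convex function $\tilde f$ with Lipschitz gradient. The function $f(u)=\frac12(\tilde f(u)+\tilde f(-u))$ is even and has the same data.

Statement (i) is now Bruck's theorem [12]. The curve $x$ solves (AVD) with $\alpha=3$, because $\nabla f(x(s))=\xi(s)$. By (21), $\|x(2s)-x(s)\|$ is bounded away from zero, which proves (ii). An almost-orbit would converge strongly, by the argument used for Theorem 3(ii). ∎

### 4.3. Problems without minimizers

If $\|z(t)\|\to+\infty$ and $J(t)=o(\|z(t)\|)$, Theorem 2 gives $x_k=z(t_k)+o(\|z(t_k)\|)$ for every fixed $\alpha>3$. The algorithm then escapes in the same direction as the steepest descent.

We illustrate this on logistic regression in $\mathbb R^d$, where
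$$
f(x)=\sum_{i=1}^m\log\big(1+\exp(-\langle q_i,x\rangle)\big).
$$
Assume that the data are separable, that is, the set $\{x:\langle q_i,x\rangle\ge1\text{ for all }i\}$ is nonempty. Its element of least norm, $\hat x$, is the maximum margin classifier.

**Corollary 1.** *For every $\alpha>3$, $0<h\le1/L$ and $x_{-1}=x_0\in\mathbb R^d$, Nesterov's method* (1) *satisfies*
$$
x_k=2\hat x\log k+\mathcal O\big(\sqrt{\log k}\big).
$$

*Proof.* By [23, Theorem 3], gradient descent with a sufficiently small step $\lambda\le1/L$, started at $u_0=x_0$, satisfies $u_j=\hat x\log j+\mathcal O(\log\log j)$.

We first pass to the flow. Apply Lemma 3(iii) to $\lambda f$, with $g=0$ and $y=u_j$. The resulting minorants support the piecewise affine interpolant of $(u_j)$. At both ends of the $j$-th segment, and hence on all of it, the gap is at most $\frac12(\|G(u_j)\|^2-\|G(u_{j+1})\|^2)$. These bounds telescope. By Lemma 2(i), $u_j-z(\lambda j)$ is bounded, so $z(t)=\hat x\log t+\mathcal O(\log\log t)$.

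For large $t$, all the products $\langle q_i,z(t)\rangle$ are therefore nonnegative. Then
$$
\|\hat x\|\,\|\nabla f(z)\|\ge\langle-\nabla f(z),\hat x\rangle\ge\sum_{i=1}^m\frac1{1+\exp\langle q_i,z\rangle}\ge\frac12f(z).
$$
Since $\frac d{dt}f(z)=-\|\nabla f(z)\|^2$, we get $f(z(t))=\mathcal O(1/t)$. Lemma 1(i) gives $J(t)^2=\mathcal O(\log t)$. We conclude with Theorem 2(ii) and $\log t_k=2\log k+\mathcal O(1)$. ∎

## 5. Conclusion and perspectives

The interpretation of acceleration as a time scaling of the steepest descent, developed in [5] for Hessian damped dynamics, is valid for Nesterov's explicit algorithm on all convex functions. The parameter $\alpha$ trades speed for accuracy. For $k\gg\alpha$, the method covers in $k$ steps a time of about $hk^2/(2(\alpha+1))$ along the steepest descent, with a relative error of order $1/\alpha$ apart from the initial discretization error.

We have not optimized the numerical constants. Theorem 4 concerns the continuous system, and we have not proved its discrete counterpart. It would also be of interest to know whether averaged tangent planes give similar comparisons for stochastic methods and for accelerated mirror descent.

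## 6. Appendix

### 6.1. Auxiliary results

Part (iii) of the next lemma is a strengthened descent inequality of the kind used by Teboulle and Vaisbourd [25].

**Lemma 3.** *Assume $(\mathcal B)$ with $h=1$. Let $y^+=\operatorname{prox}_g(y-\nabla f(y))$ and $G(y)=y-y^+$. Then:*

(i) *the map $y\mapsto y^+$ is nonexpansive;*

(ii) $\|G(x)\|\le\|p\|$ *for every* $p\in\partial F(x)$;

(iii) *for all $u,y\in\mathcal H$,*
$$
F(u)\ge F(y^+)+\langle G(y),u-y^+\rangle-\tfrac12\big(\|G(y)\|^2-\|G(y^+)\|^2\big).
$$

*Proof.* (i) Both $\operatorname{prox}_g$ and $I-\nabla f$ are nonexpansive.

(ii) We have $x=\operatorname{prox}_g(x-\nabla f(x)+p)$, and $\operatorname{prox}_g$ is nonexpansive.

(iii) We have $G(y)-\nabla f(y)\in\partial g(y^+)$. Adding the subgradient inequalities for $f$ at $y$ and for $g$ at $y^+$ gives
$$
F(u)\ge F(y^+)+\langle G(y),u-y^+\rangle-\Delta,\qquad\Delta=f(y^+)-f(y)-\langle\nabla f(y),y^+-y\rangle .
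$$
Let $q=\nabla f(y^+)-\nabla f(y)$. Since $f$ is convex and $\nabla f$ is $1$-Lipschitz,
$$
f(y)\ge f(y^+)+\langle\nabla f(y^+),y-y^+\rangle+\tfrac12\|q\|^2.
$$
Hence
$$
\Delta\le-\langle q,G(y)\rangle-\tfrac12\|q\|^2=\tfrac12\|G(y)\|^2-\tfrac12\|G(y)+q\|^2 .
$$
As $G(y)+q\in\partial F(y^+)$, the claim follows from (ii). ∎

**Lemma 4.** *For $\alpha>3$ and $k\ge0$, the weights in the proof of Theorem 2 satisfy:*

(i) $\rho_{k+1}-\rho_k\le Q_k$;

(ii) $\omega_k\delta_k^2-\omega_{k+1}(\delta_{k+1}-1)^2\ge Q_k/c$ *and* $\omega_k/2\ge\delta_k/(ca)$;

(iii) $Q_k\ge\delta_k/a$.

*Proof.* Let $K=k+a\ge\alpha+1$, so that $\delta_k=K/a$ and $Q_k=K(4K^2-3\alpha K)/a^4$. For (i), we compute
$$
\rho_{k+1}-\rho_k=\frac K{a^4}\big[(K+1)^2(k+1)-K(K-1)k\big]=\frac K{a^4}\big[4K^2-3\alpha K-\alpha\big].
$$
For (ii), we compute
$$
\omega_k\delta_k^2-\omega_{k+1}(\delta_{k+1}-1)^2=\frac K{a^4}\big[(K-1)K^2-(K+1)(K-\alpha)^2\big]=\frac{Q_k}{c}+\frac{K}{a^4}\Big[\frac{\alpha(\alpha+1)}2K-\alpha^2\Big].
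$$
The last bracket is positive. The second inequality in (ii) amounts to $\delta_{k-1}\ge(\alpha-1)/a$, which holds. Finally, (iii) follows from $4K-3\alpha\ge K\ge a$. ∎

### 6.2. Missing proof

*Proof of Lemma 1.* Let $\varphi(t)=F(z(t))-F(z(T))$. On $[0,T]$ this function is nonnegative, it vanishes at $T$, and $\varphi'=-\|\dot z\|^2$. Integration by parts gives (i).

If $F(u)\le F(z(T))$, then $\frac d{dt}\frac12\|z-u\|^2\le F(u)-F(z)\le-\varphi$, so $J\le\|x_0-u\|$. Taking $u=z(T)$ or $u\in S$ gives (ii).

Statement (iii) follows from the subgradient inequality and the bounds $\|\partial^0F(z(T))\|\le\|\dot z(t)\|\le\kappa$, valid for almost every $t\le T$.

Statement (iv) is trivial if $\kappa=0$. Otherwise, $\varphi$ is $\kappa^2$-Lipschitz and vanishes at $T$, so $J^2=2\int_0^T\varphi\ge\varphi(0)^2/\kappa^2$. ∎
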